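# A Short Proof of the Strong NP-Hardness of $L_p$ Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract** Ge, Jiang and Ye proved that, for each fixed $0<p<1$, minimizing $\sum_j|x_j|^p$ subject to $Ax=b$ is strongly NP-hard, with or without the constraint $x\ge0$. We derive both cases from one double count on the incidence matrix of an exact cover instance. The proof needs neither the 3-partition problem nor assignment variables, and all its data are $0$ or $1$. The same instances give hardness of the smoothed problems, even with a small fixed additive error. We also include a short proof that the local minimizers of the unsmoothed problems are their basic feasible solutions.

**Keywords** nonconvex programming · strong NP-hardness · exact cover · sparse recovery

**MSC Classification:** 90C26, 90C60

## 1 Introduction

This note concerns the problems

$$
\begin{array}{ll}\text{Minimize} & f(x):=\sum_{j=1}^n|x_j|^p\\ \text{Subject to} & x\in\mathcal F:=\{x: Ax=b,\ x\ge0\},\end{array}\tag{1}
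$$

and

$$
\begin{array}{ll}\text{Minimize} & f(x)\\ \text{Subject to} & Ax=b.\end{array}\tag{2}
$$

The exponent $0<p<1$ is fixed, and the input is a rational $m\times n$ matrix $A$ and a rational vector $b$.

Both problems serve as continuous models for finding a sparsest solution of a linear system. That task, the case $p=0$, is NP-hard by a reduction from exact cover by 3-sets [3, 7], while the case $p=1$ is linear programming. Ge, Jiang and Ye [4] proved strong NP-hardness for every exponent in between. They start from 3-partition, introduce a variable for each pair of a number and a bin, and impose assignment and bin-load equations. Later proofs for regularized problems [1, 2] and for ratios of norms [10] follow the same plan. Huo and Chen [5] used exact cover for a different problem, unconstrained least squares with certain nonconvex penalties.

We show that the instance Natarajan [7] used for $p=0$ already works for every $0<p<1$. This simplifies the proof in [4] in two ways.

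- *It rests on less.* The standard proof that 3-partition is strongly NP-complete passes from three-dimensional matching to 4-partition and then to 3-partition, by two numerical encodings [3, Section 4.2]. Three-dimensional matching is a special case of exact cover by 3-sets, so both encodings disappear.
- *It builds less.* There is one variable per set and one equation per element. A single family of equations both describes the instance and forces an optimal solution to be binary when a cover exists.

The incidence matrix is taken from [7]. The elementary inequality (4) below is also used in [4], and we prove it here. Our contribution is to connect the two by the double count (5), which applies that inequality to overlapping groups of variables. We know of no earlier proof of the theorem along these lines.

### 1.1 Notation and Preliminaries

We write $e$ for the all-ones vector and $I$ for the identity matrix. The support of $x$ is $\{j:x_j\ne0\}$. For an index set $S$, the symbols $x_S$ and $A_S$ denote the corresponding entries of $x$ and columns of $A$. Since $f$ is continuous and has bounded level sets, (1) and (2) attain their minima whenever they are feasible.

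A problem is *strongly NP-hard* if it is NP-hard even when its numerical data are written in unary. The only hardness result we use is the NP-completeness of the following problem [3, Problem SP2], which contains Karp's three-dimensional matching problem [6].

> *Exact cover by 3-sets.* Given three-element subsets $C_1,\dots,C_k$ of $\{1,\dots,3q\}$, decide whether some of them form a partition of $\{1,\dots,3q\}$.

Such a partition is called an *exact cover*, and it has $q$ members.

Section 2 proves the main theorem and then treats smoothing and additive error. Section 3 deals with local minimizers. The main theorem depends on nothing that follows it.

## 2 Hardness

The idea is easiest to see for nonnegative variables. Let $M$ be the $3q\times k$ incidence matrix of an exact cover instance, so $M_{ij}=1$ if $i\in C_j$ and $M_{ij}=0$ otherwise. Suppose that $Mx=e$ and $x\ge0$. Then each $x_j$ lies in $[0,1]$, and adding the equations gives $\sum_jx_j=q$. Hence
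$$
\sum_jx_j^p\ \ge\ \sum_jx_j=q,
$$
with equality exactly when $x$ is binary, that is, when $x$ is the indicator vector of an exact cover.

The full proof allows variables of either sign. It also appends an identity block to $M$, only so that the instances are feasible and meet the standing assumptions of [4].

**Theorem 1** *For each fixed $0<p<1$, problems (1) and (2) are strongly NP-hard. For either problem, it is NP-hard to decide whether the minimum is at most $m/3$, even when $A$ is a $0/1$ matrix of full row rank, $b=e$, and $\mathcal F$ is nonempty and bounded.*

*Proof* Given the triples $C_1,\dots,C_k$, add the singletons $C_{k+i}=\{i\}$ for $1\le i\le3q$. Take $A=[M,\ I]$ and $b=e$, so that $m=3q$, $n=k+3q$, and $Ax=b$ reads
$$
\sum_{j:\,i\in C_j}x_j=1,\qquad i=1,\dots,3q.\tag{3}
$$
Then $A$ has full row rank, and $(0,e)\in\mathcal F\subseteq[0,1]^n$. If an exact cover exists, its indicator vector is feasible for both problems and has value $q$.

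For the converse, observe that for real numbers $t_j$,
$$
\sum_jt_j=1\quad\Longrightarrow\quad\sum_j|t_j|^p\ge1,\tag{4}
$$
with equality only if exactly one $t_j$ is nonzero. Indeed, if some $|t_j|\ge1$, that term contributes at least $1$ and any other nonzero term adds to it. Otherwise $\sum_j|t_j|^p>\sum_j|t_j|\ge1$.

Let $x$ be any real solution of (3). Every set has at most three elements, so applying (4) to each equation gives
$$
3f(x)\ \ge\ \sum_{j=1}^n|C_j|\,|x_j|^p\ =\ \sum_{i=1}^{3q}\ \sum_{j:\,i\in C_j}|x_j|^p\ \ge\ 3q.\tag{5}
$$
If $f(x)\le q$, both inequalities are tight. By the first, every set $C_j$ with $x_j\ne0$ is a triple. By the second, every element lies in exactly one such set. These sets therefore form an exact cover.

The reduction takes polynomial time and all entries of $A$ and $b$ are $0$ or $1$, so the hardness is strong. ∎

### 2.1 The Hardness of Smoothed and Approximate Minimization

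The smoothed problems of [4] replace $f$ in (1) and (2) by
$$
f_\epsilon(x)=\sum_{j=1}^n(|x_j|+\epsilon)^p
$$
for a fixed $\epsilon>0$. Their strong NP-hardness [4, Theorem 2] also follows from the instances (3). Rounding at $1/2$ gives in addition a constant gap, so the hardness does not depend on comparing irrational values exactly. We allow $\epsilon=0$ to include the original problems.

**Theorem 2** *Fix $0<p<1$ and $\epsilon\ge0$, and put*
$$
\delta=\tfrac13\left(2(\tfrac12+\epsilon)^p-(1+\epsilon)^p-\epsilon^p\right)>0.
$$
*Computing the minimum of $f_\epsilon$ under the constraints of (1), or of (2), is strongly NP-hard, even if an additive error of $\delta/5$ is allowed.*

*Proof* Let $c=(1+\epsilon)^p-\epsilon^p$ and $h(t)=((t+\epsilon)^p-\epsilon^p)/c$ for $t\ge0$. Then
$$
f_\epsilon(x)=n\epsilon^p+cH(x),\qquad H(x):=\sum_jh(|x_j|).
$$
The function $h$ is increasing and strictly concave, with $h(0)=0$ and $h(1)=1$. Thus $h(t)>t$ on $(0,1)$, and the proof of (4) holds with $h(|t_j|)$ in place of $|t_j|^p$. Put $\gamma=2h(1/2)-1>0$, so that $\delta=c\gamma/3$.

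For a solution $x$ of (3), let $R_i=\sum_{j:\,i\in C_j}h(|x_j|)$, which is at least $1$. The count in (5) becomes
$$
3H(x)-3q=\sum_{i=1}^{3q}(R_i-1)+\sum_{j>k}2h(|x_j|),\tag{6}
$$
where every term on the right is nonnegative. Select the sets $C_j$ with $|x_j|>1/2$. If there is no exact cover, one of three cases occurs.

- A singleton $C_j$ is selected. Then $2h(|x_j|)>\gamma$.
- Some element $i$ lies in two selected sets. Then $R_i\ge2h(1/2)=1+\gamma$.
- Some element $i$ lies in no selected set. Concavity gives $h(t)\ge2h(1/2)\,t$ on $[0,1/2]$, so $R_i\ge2h(1/2)\sum_{j:\,i\in C_j}|x_j|\ge1+\gamma$.

In each case (6) gives $H(x)\ge q+\gamma/3$. Hence, with or without $x\ge0$, the minimum of $f_\epsilon$ equals $\tau:=n\epsilon^p+cq$ if an exact cover exists, and is at least $\tau+\delta$ otherwise.

The number $\tau$ is itself the minimum for the instance $Ix=b'$, where $b'$ has $q$ ones and $n-q$ zeros. Compute both minima to within $\delta/5$ and subtract the estimate of $\tau$ from the other. The difference is at most $2\delta/5$ if an exact cover exists, and at least $3\delta/5$ otherwise. Comparison with a fixed rational number strictly between these bounds decides the instance. ∎

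## 3 The Easiness

The companion result [4, Theorem 3] says that local minimization is tractable. Call a feasible point *basic* if the columns of $A$ indexed by its support are linearly independent. That local minimizers are basic follows from the usual concavity argument; see [4, 8]. For the converse we use a standard Lipschitz estimate in place of the edge-by-edge analysis in [4]. It covers both problems and needs no nondegeneracy assumption.

**Theorem 3** *Let $0<p<1$. A feasible point of (1) or (2) is a local minimizer if and only if it is basic. For a feasible instance with rational data, a local minimizer can therefore be found in polynomial time.*

*Proof* Let $x$ be feasible, let $S$ be its support, and let $Z$ be the complement of $S$.

If the columns of $A_S$ are dependent, choose $d\ne0$ supported in $S$ with $Ad=0$. For all small $t>0$, the points $x\pm td$ have the same signs as $x$ and are feasible. Strict concavity of $|\cdot|^p$ on each open half-line gives $f(x+td)+f(x-td)<2f(x)$. So $x$ is not a local minimizer.

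If the columns are independent, then $A_S$ has a left inverse. Hence there is a constant $K$ such that $\|d_S\|_1\le K\|d_Z\|_1$ whenever $Ad=0$. In particular, $d_Z\ne0$ for every such $d\ne0$. No entry of $x_S$ vanishes, so $z\mapsto\sum_{j\in S}|z_j|^p$ is Lipschitz near $x_S$ in the $1$-norm, say with constant $L$. For all sufficiently small $d\ne0$ with $Ad=0$,
$$
f(x+d)-f(x)\ \ge\ \sum_{j\in Z}|d_j|^p-L\|d_S\|_1\ \ge\ \sum_{j\in Z}\bigl(|d_j|^p-LK|d_j|\bigr)\ >\ 0,
$$
because $t^p>LKt$ for small $t>0$. So $x$ is a strict local minimizer.

Finally, Gaussian elimination finds a basic feasible point of (2) in polynomial time. The basic feasible points of (1) are the vertices of $\mathcal F$, and linear programming finds one in polynomial time [9, Chapters 13–14]. ∎
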